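\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\Delta_{n,\epsilon}}
\newcommand{\KL}{\mathsf{KL}}

\title{The landscape of robust mean estimation via the parallelogram law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Jiao and Steinhardt proved that when the covariance norm is minimized over $\epsilon$-deletions of a dataset, with $\epsilon<1/3$, every stationary point is within the sharp factor $(1-\epsilon)^2/(1-3\epsilon)^2$ of the optimum. We prove this in a few lines by applying a weighted parallelogram law to two coupled samples. The proof needs no resilience lemma and leaves no quadratic inequality to solve. A different weight in the same identity gives their theorem on approximate stationary points, with explicit constants, and from it their guarantee for gradient descent. The same coupling also gives short proofs of their quasi-gradient theorems for linear regression and for joint mean and covariance estimation.
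\end{abstract}

\section{Introduction and main results}

We are given points $X_1,\dots,X_n\in\R^d$, of which $\epsilon n$ are outliers, and we want the mean of the others. A standard approach is to reweight the points so that their covariance becomes small. Writing $\mu_q$ and $\Sigma_q$ for the mean and covariance under weights $q$, one considers
\begin{equation}\label{eq:problem}
\min_{q\in\D}\|\Sigma_q\|,\qquad
\D=\Big\{q:\ \sum_{i=1}^n q_i=1,\ \ 0\le q_i\le \frac{1}{(1-\epsilon)n}\Big\}.
\end{equation}
This problem is not convex. The main theorem of \citet[Theorem 1.1]{zjs}, a paper we refer to as ZJS, determines exactly how much can be lost by solving it locally.

\begin{theorem}[ZJS; informal]\label{thm:informal}
For $\epsilon<1/3$, the objective in \eqref{eq:problem} at any first-order stationary point is at most $(1-\epsilon)^2/(1-3\epsilon)^2$ times its minimum. This factor cannot be lowered, and no finite factor is valid for $\epsilon\ge1/3$. A similar bound holds at approximate stationary points, which gradient descent finds efficiently.
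\end{theorem}

Our purpose is to give a simpler proof. The sharp ratio is Theorem~\ref{thm:exact}, the approximate version is Theorem~\ref{thm:approx}, and the algorithmic claim is Theorem~\ref{thm:descent}. Section~\ref{sec:quasi}, which these results do not use, treats the generalized quasi-gradients of ZJS for other tasks (their Theorem 1.2).

\subsection{Comparison with earlier proofs}

The proof in ZJS goes through the distance between the means of two feasible weightings. It first bounds their total variation distance (Lemma 2.3 there). It then shows, using H\"older's inequality around a tuned center, that conditioning on a likely event moves a mean only slightly (Lemma C.2). This resilience bound is applied twice, to a common deletion of the two weightings, and the results are joined by the triangle inequality (Lemma 2.2). What comes out is a quadratic inequality in $\|\Sigma_q\|^{1/2}$, which is then solved.

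We keep the standard first-order condition and a one-line count of the mass shared by two weightings. All the remaining steps are replaced by taking the expectation of
\begin{equation}\label{eq:para}
(U+tW)^2+t(U-W)^2=(1+t)(U^2+tW^2).
\end{equation}
Here $U$ and $W$ are coupled projections of the two weightings, and $W$ has mean zero. The two variables squared on the left therefore have the same mean, and the second is usually zero. The two moments on the right are exactly those compared by stationarity. They appear linearly, so errors in stationarity can simply be substituted.

Several other analyses of \eqref{eq:problem} and its variants exist. \citet{cdgs} showed, concurrently with ZJS, that approximate stationary points estimate the mean well. \citet{sparse} gave a short argument for a sparse variant, and \citet{hlz} analyzed descent methods through regret. Both use a separate lemma on the distance between means, and neither obtains the sharp ratio. \citet{ort} recently analyzed mirror descent up to the threshold $1/3$, using stability and an inexact star-convexity property. For the sharp ratio itself, the simplest earlier proof we know is the original one.

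Using a maximal coupling with Cauchy--Schwarz is an established technique in identifiability proofs \citep{ks,kkm,bp}, and we borrow it from there. Also, optimizing our key inequality \eqref{eq:key} over $t$ gives back the known sharp bound on the distance between two scalar means (ZJS, Lemma 2.2; see also \citealp{nishiyama}). We claim no novelty for that bound, and we do not use it. Our contribution is the direct route through \eqref{eq:para}.

\subsection{Notation and the coupling}

We write $\E_q f=\sum_i q_if(X_i)$ and use $\|\cdot\|$ for the Euclidean and operator norms. Throughout,
\[
c=\frac1{(1-\epsilon)n},\qquad \delta=\frac{\epsilon}{1-\epsilon},\qquad\text{so that}\quad 1-2\delta=\frac{1-3\epsilon}{1-\epsilon}.
\]
The candidate solution is $q\in\D$. The competitor $p\in\D$ is arbitrary: it may be a global minimizer, or the uniform distribution on the good points. Since $p_i,q_i\le c$,
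\[
\sum_i\min(p_i,q_i)\ge\sum_i(p_i+q_i-c)=1-\delta .
\]
Put mass $\min(p_i,q_i)$ on the pair $(i,i)$ and match the leftover mass in any way. This gives random indices with
\begin{equation}\label{eq:coupling}
I\sim p,\qquad J\sim q,\qquad \Pr(I\ne J)\le\delta .
\end{equation}

\section{Mean estimation: the landscape from one identity}

For a unit vector $v$, let $g(X)=(v^\top(X-\mu_q))^2$. The derivative of $v^\top\Sigma_qv$ in the direction $p-q$ is $\E_pg-\E_qg$. So if $q$ is a first-order stationary point of \eqref{eq:problem}, then for each $p\in\D$ some top eigenvector $v$ of $\Sigma_q$ satisfies
\begin{equation}\label{eq:stat}
\|\Sigma_q\|=\E_q g\le \E_p g .
\end{equation}
This is the usual rule for differentiating a maximum, and it is also the starting point of ZJS. Appendix~\ref{app:clarke} checks it from Clarke's definition.

\subsection{Stationarity gives the sharp ratio}

\begin{theorem}\label{thm:exact}
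Let $\epsilon\in[0,1/3)$, and let $p,q\in\D$ satisfy \eqref{eq:stat}. Then
\[
\|\Sigma_q\|\le\Big(\frac{1-\epsilon}{1-3\epsilon}\Big)^2\|\Sigma_p\| .
\]
\end{theorem}

\begin{proof}
Let $U=v^\top(X_I-\mu_q)$, $W=v^\top(X_J-\mu_q)$ and $m=\E U$, and let $t>0$. Since $\E W=0$, both $U+tW$ and $U-W$ have mean $m$. The latter vanishes unless $I\neq J$. Cauchy--Schwarz thus gives $m^2\le\E(U+tW)^2$ and $m^2\le\delta\,\E(U-W)^2$. Add these with weights $\delta$ and $t$. By \eqref{eq:para},
\begin{equation}\label{eq:key}
(\delta+t)\,m^2\le\delta(1+t)\big(\E U^2+t\,\E W^2\big).
\end{equation}
Condition \eqref{eq:stat} says that $\|\Sigma_q\|=\E W^2\le\E U^2$. Taking $t=1-2\delta$ therefore gives $m^2\le4\delta(1-\delta)\,\E U^2$, and
\[
\|\Sigma_p\|\ \ge\ v^\top\Sigma_pv\ =\ \E U^2-m^2\ \ge\ (1-2\delta)^2\,\E U^2\ \ge\ (1-2\delta)^2\,\|\Sigma_q\| .\qedhere
\]
\end{proof}

The weight $t=1-2\delta$ is just the minimizer of $(1+t)^2/(\delta+t)$. Appendix~\ref{app:sharp} verifies, on the example of ZJS, that the ratio is attained and that it is infinite for $\epsilon\ge1/3$. Their bound on the estimation error (Corollary 2.1 there) also follows, with the same constant.

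\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:exact}, if $\|\Sigma_p\|\le\sigma^2$, then
\[
\|\mu_q-\mu_p\|\le \frac{2\sigma\sqrt{\epsilon(1-2\epsilon)}}{1-3\epsilon}.
\]
\end{corollary}

\begin{proof}
The derivation of \eqref{eq:key} is valid for every unit vector $v$. Choose $v$ with $m=\|\mu_p-\mu_q\|$, and let $t=1-2\delta$. We have $\E U^2\le m^2+\sigma^2$, and $\E W^2\le\sigma^2/t^2$ by the theorem. Hence $m^2\le(1-t)(m^2+\sigma^2+\sigma^2/t)$, that is, $m^2\le\sigma^2(1-t^2)/t^2$.
\end{proof}

\subsection{Approximate stationarity only changes the weight}

Following ZJS, we call $q$ \emph{$(\alpha,\beta)$-stationary against $p$}, where $\alpha,\beta\ge0$, if some top eigenvector $v$ of $\Sigma_q$ satisfies
\begin{equation}\label{eq:approxstat}
\E_qg\le(1+\alpha)\E_pg+\beta .
\end{equation}

\begin{theorem}\label{thm:approx}
Let $\alpha\ge0$ and $\epsilon<1/(3+\alpha)$, and put $\tau=1-(2+\alpha)\delta=\frac{1-(3+\alpha)\epsilon}{1-\epsilon}$. For all $p,q\in\D$ and all unit vectors $v$,
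\begin{equation}\label{eq:linear}
v^\top\Sigma_qv\le\frac{1+\alpha}{\tau^2}\,v^\top\Sigma_pv+\frac{\E_qg-(1+\alpha)\E_pg}{\tau}.
\end{equation}
In particular, if $q$ is $(\alpha,\beta)$-stationary against $p$, then
$\|\Sigma_q\|\le(1+\alpha)\|\Sigma_p\|/\tau^2+\beta/\tau$.
\end{theorem}

\begin{proof}
Take $t=\tau/(1+\alpha)$, for which $1+t=(2+\alpha)(\delta+t)$. Then \eqref{eq:key} reads $m^2\le(1-\tau)(\E_pg+t\,\E_qg)$, so
\[
(1+\alpha)\,v^\top\Sigma_pv=(1+\alpha)(\E_pg-m^2)\ge\tau(1+\alpha)\E_pg-\tau(1-\tau)\E_qg .
\]
Since $\E_qg=v^\top\Sigma_qv$, dividing by $\tau^2$ gives \eqref{eq:linear}.
\end{proof}

To compare with Theorem 2.2 of ZJS, put $D=1-(3+\alpha)\epsilon\le\tau$. Since $1+\alpha-D^2\le\alpha+2(3+\alpha)\epsilon\le6(\alpha+\epsilon)$, we obtain
\[
\|\Sigma_q\|\le\Big(1+\frac{6(\alpha+\epsilon)}{D^2}\Big)\|\Sigma_p\|+\frac{\beta}{D}.
\]
This is their bound with explicit constants, and with $\beta/D$ in place of $O(\beta/D^2)$. The restriction $\epsilon<1/(3+\alpha)$ is imposed in their proof as well, and Appendix~\ref{app:sharp} shows that it is necessary.

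\section{From the coupling to other quasi-gradients}\label{sec:quasi}

In the terminology of ZJS, a function $g$ depending on $q$ is a \emph{generalized quasi-gradient} of an objective $F$ if $\E_qg\le\E_pg$ forces $F(q)\le C\,F(p)$. Theorem~\ref{thm:exact} establishes this for $F(q)=\|\Sigma_q\|$, which is their objective under both bounded and near-identity covariance. We now turn to their objectives for regression and for joint mean and covariance estimation.

Let $\tilde E$ range either over all degree-4 pseudoexpectations on the unit sphere, or over just the evaluations at unit vectors $v$. We use only that the family contains these evaluations, and that each $\tilde E$ is a linear functional on polynomials in $v$ of degree at most four that is nonnegative on squares. Thus $|f|=\tilde E[f^2]^{1/2}$ is a seminorm on quadratic forms. If $f$ assigns a quadratic form or a real number to each data point, let $\|f\|_p=(\E_p|f|^2)^{1/2}$.

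For regression the points carry labels $Y_i$. Let $r_q=Y-\theta(q)^\top X$ be the residual of a least-squares fit under $q$, and let $\ell$ range over linear functions of $X$. The objectives and their quasi-gradients are
\begin{align*}
F_1(q)&=\sup_{\tilde E}\frac{\|(v^\top X)^2\|_q^2}{|\E_q(v^\top X)^2|^2}, & g_1&=\tilde E[(v^\top X)^4],\\
F_2(q)&=\sup_{\ell}\frac{\|r_q\ell\|_q^2}{\|\ell\|_q^2}, & g_2&=r_q^2\ell^2,\\
F_3(q)&=\sup_{\tilde E}\frac{\|(v^\top (X-\mu_q))^2\|_q^2}{|\E_q(v^\top (X-\mu_q))^2|^2}, & g_3&=\tilde E[(v^\top(X-\mu_q))^4].
\end{align*}
Ratios $0/0$ are omitted, and each $g_j$ uses a maximizer for $F_j(q)$. Regression uses $F_1$ and $F_2$, and joint estimation uses $F_3$.

\begin{theorem}\label{thm:quasi}
Let $p,q\in\D$ and $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $F_1(p)\le\kappa^2$ and $\kappa^2\epsilon\le1/5$, then $\E_qg_1\le\E_pg_1$ implies $F_1(q)\le4F_1(p)$.
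\item[(b)] If $F_1(p)\le\kappa^2$, $F_1(q)\le4\kappa^2$ and $\kappa^2\epsilon\le1/50$, then $\E_qg_2\le\E_pg_2$ implies $F_2(q)\le3F_2(p)$.
\item[(c)] If $F_3(p)\le\kappa^2$ and $\kappa^2\epsilon\le1/200$, then $\E_qg_3\le\E_pg_3$ implies $F_3(q)\le7F_3(p)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:quasi}. Parts (a) and (b) contain Theorem 3.1 of ZJS, which makes the stronger assumption $\kappa^3\epsilon<1/64$. Part (c) is their Theorem 3.2.

\section{Reaching approximate stationarity by gradient descent}

We use the multiplicative-weights algorithm of ZJS. Suppose that $\|X_i-X_j\|^2\le B$ for all $i,j$, so that $0\le g\le B$. Fix $\alpha\in(0,1/2]$ and let $q^{(1)}$ be uniform. At step $k$, form $g^{(k)}$ from $q^{(k)}$ and a top eigenvector of its covariance, and set
\[
w_i\propto q^{(k)}_i\Big(1-\frac{\alpha}{B}\,g^{(k)}(X_i)\Big),\qquad
q^{(k+1)}=\operatorname*{arg\,min}_{q\in\D}\KL(q\|w).
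\]
The regret calculation below is standard \citep{ahk}. It uses the Pythagorean inequality of \citet{csiszar} in the following form: if $w$ is a positive probability vector and $q^+$ minimizes $\KL(\cdot\|w)$ on a closed convex set of distributions, then $\KL(p\|q^+)\le\KL(p\|w)$ for every $p$ in that set.

\begin{theorem}\label{thm:descent}
For every $p\in\D$, one of $q^{(1)},\dots,q^{(T)}$ is $(\alpha,\frac{B\delta}{\alpha T})$-stationary against $p$. Consequently, if $\epsilon<1/(3+\alpha)$,
\[
\min_{k\le T}\|\Sigma_{q^{(k)}}\|\le\frac{1+\alpha}{\tau^2}\|\Sigma_p\|+\frac{B\delta}{\alpha\tau T}.
\]
\end{theorem}

\begin{proof}
Write $q=q^{(k)}$ and $g=g^{(k)}$. Then
\begin{align*}
\KL(p\|q)-\KL(p\|q^{(k+1)})
&\overset{(i)}{\ge}\E_p\log\Big(1-\frac\alpha Bg\Big)-\log\Big(1-\frac\alpha B\E_qg\Big)\\
&\overset{(ii)}{\ge}\frac\alpha B\big(\E_qg-(1+\alpha)\E_pg\big).
\end{align*}
Step (i) is the Pythagorean inequality; with $p$ uniform it also shows that the iterates stay positive. Step (ii) uses $x\le-\log(1-x)\le x+x^2\le(1+\alpha)x$ for $0\le x\le\alpha\le1/2$. Summed over $k\le T$, the left side is at most $\KL(p\|q^{(1)})\le\log(1+\delta)\le\delta$. So some term is at most $\delta/T$, which is the first claim. The second follows from Theorem~\ref{thm:approx}.
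\end{proof}

Theorem 4.1 of ZJS assumes $\|\Sigma_p\|\le\sigma^2$ and $\|X_i\|\le\frac\sigma2\sqrt{d/\epsilon}$. Its step size corresponds to $B=\sigma^2d/\epsilon$ and $\alpha=\eta/2$, with $\eta\in(0,1]$. For $\epsilon<1/(3+\eta)$ and $T=\lceil d/\eta\rceil$, our bound is at most
\[
\frac{(3+\eta/2)\,\sigma^2}{(1-(3+\eta/2)\epsilon)^2}\le\Big(\frac{2\eta+7}{3(1-(3+\eta)\epsilon)}\Big)^2\sigma^2 ,
\]
and the right side is their target value. Each step costs one eigenvector computation and one projection. For another positive starting point, replace $B\delta$ by $B\cdot\KL(p\|q^{(1)})$ in the theorem.

\begin{remark}
Inequality \eqref{eq:linear} holds in every direction. If the algorithm only finds $v$ with $v^\top\Sigma_qv\ge(1-\chi)\|\Sigma_q\|$, the final bound is divided by $1-\chi$ and the range of $\epsilon$ does not shrink.
\end{remark}

\section{Conclusion}

The landscape theorem of ZJS rests on the single inequality \eqref{eq:key}. One choice of weight gives the sharp ratio and the threshold $1/3$. Another gives the approximate version and the threshold $1/(3+\alpha)$, and a standard regret bound then gives the algorithm. The filtering algorithms of ZJS and their running-time bounds for other tasks are separate results, which we have not revisited.

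\appendix

\section{Details for Section 2}

\subsection{The first-order condition}\label{app:clarke}

As in ZJS, extend the objective to $x\in\R^n$ by $F(x)=\max_{\|v\|=1}f_v(x)$, where
\[
f_v(x)=\sum_ix_i(v^\top X_i)^2-\Big(\sum_ix_i\,v^\top X_i\Big)^2
\]
is smooth and concave in $x$. A point $q$ is stationary if some Clarke subgradient $\xi$ at $q$ has $\langle\xi,p-q\rangle\ge0$ for all $p\in\D$. Fix $p$ and put $h=p-q$. By the definition of the subdifferential \citep{clarke}, there are $x_k\to q$ and $s_k\downarrow0$ with $\lim_k(F(x_k+s_kh)-F(x_k))/s_k\ge0$.

Let $v_k$ attain the maximum at $x_k+s_kh$, and pass to a subsequence with $v_k\to v$. By continuity $f_v(q)=F(q)$, so $v$ is a top eigenvector of $\Sigma_q$. Since $F\ge f_{v_k}$ and $f_{v_k}$ is concave,
\[
\frac{F(x_k+s_kh)-F(x_k)}{s_k}\le\langle\nabla f_{v_k}(x_k),h\rangle\longrightarrow\langle\nabla f_v(q),h\rangle=\E_pg-\E_qg .
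\]
The last equality uses $\sum_ih_i=0$. This proves \eqref{eq:stat}.

\subsection{Sharpness of the ratio and the thresholds}\label{app:sharp}

The following example is due to ZJS. Let $d=1$ and $\epsilon=k/n\in(0,1/2)$. Place $k$ points at $-1$, $n-2k$ points at $0$, and $k$ points at $a>0$. Let $p$ be uniform after dropping the points at $a$, and $q$ uniform after dropping those at $-1$. Then
\[
\mu_q=\delta a,\qquad \Sigma_p=\delta(1-\delta),\qquad\Sigma_q=a^2\,\Sigma_p .
\]
The points dropped by $q$ are at distance $1+\delta a$ from $\mu_q$. The others are at distance $\delta a$ or $(1-\delta)a$. So whenever $(1-2\delta)a\le1$, the weights $q$ minimize $w\mapsto\E_wg$ over $\D$. As $F$ is smooth for $d=1$, this makes $q$ stationary. If $(1-2\delta)a<1$, the derivative is positive in every feasible direction of the polytope, and $q$ is a strict local minimum.

For $\epsilon<1/3$, the choice $a=1/(1-2\delta)$ gives equality in Theorem~\ref{thm:exact}, and that theorem then shows that $p$ is a global minimizer. For $\epsilon\ge1/3$, every $a$ is allowed, so even local minima have unbounded ratio.

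For irrational $\epsilon$, take $k=\lceil\epsilon n\rceil$, give weight $c$ to the retained points, and put the leftover mass, which is less than $c$, on a dropped point. For fixed $a$ with $(1-2\delta)a<1$, the point $q$ is still stationary for large $n$, and the ratio tends to $a^2$. Moreover, for any $\epsilon\in[1/3,1)$, consider the data $(-1,-1,1)$. The weights $q=(0,\frac12,\frac12)$ have $g\equiv1$, so they are stationary with value $1$, while the optimum is $0$.

Finally, suppose that $1/(3+\alpha)\le\epsilon=k/n<1/2$. Take $n-k$ points at $0$ and $k$ points at $1$. Let $p$ be supported at $0$, and let $q$ put mass $\delta$ at $1$. Then $\E_qg=\delta(1-\delta)\le(1+\alpha)\delta^2=(1+\alpha)\E_pg$. Thus \eqref{eq:approxstat} holds with $\beta=0$ although $\Sigma_p=0<\Sigma_q$, and the range in Theorem~\ref{thm:approx} cannot be enlarged.

\section{Proof of Theorem~\ref{thm:quasi}}\label{app:quasi}

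The seminorm $|\cdot|$ is monotone on nonnegative quadratic forms. Indeed, if $0\le f\le f'$, then $f'^2-f^2=(f'-f)(f'+f)$ is a product of sums of squares, so $|f|\le|f'|$.

Write $f_i$ for the value of $f$ at the $i$th point. By \eqref{eq:coupling} and Cauchy--Schwarz, $|\E[f_I1_{I\ne J}]|\le\sqrt\delta\|f\|_p$, and likewise for $J$ and $q$. Since $\E_pf-\E_qf=\E[(f_I-f_J)1_{I\ne J}]$, we get
\begin{align}
|\E_pf-\E_qf|&\le\sqrt\delta\,(\|f\|_p+\|f\|_q),\label{eq:two}\\
|\E_pf|&\le|\E_qf|+\sqrt\delta\,\|f\|_p\qquad\text{if }f\ge0.\label{eq:one}
\end{align}
The second line applies monotonicity to $\E_pf\le\E_qf+\E[f_I1_{I\ne J}]$. Jensen's inequality gives $F_1,F_3\ge1$. In (a) and (c) we may therefore lower $\kappa$ until $\kappa^2=F_j(p)$, and we fix the $\tilde E$ that defines $g_j$.

\paragraph{(a) Hypercontractivity.}
Here $\kappa\sqrt\delta\le1/2$. Put $f=(v^\top X)^2$, so that the hypothesis reads $\|f\|_q\le\|f\|_p$. By \eqref{eq:one},
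\[
|\E_qf|\ge(\kappa^{-1}-\sqrt\delta)\|f\|_p\ge\|f\|_q/(2\kappa).
\]
Hence $F_1(q)\le4\kappa^2$.

\paragraph{(b) Bounded noise.}
Here $\kappa\sqrt\delta\le1/7$. Apply \eqref{eq:one} to the real function $\ell^2$, and again with $p$ and $q$ exchanged. The bounds on $F_1$ give, for every linear $\ell$,
\begin{equation}\label{eq:equiv}
\tfrac67\|\ell\|_p^2\le\|\ell\|_q^2\le\tfrac75\|\ell\|_p^2 .
\end{equation}
Put $\sigma=F_2(p)^{1/2}$, $s=F_2(q)^{1/2}$, $h=r_q-r_p$ and $L=\sigma+\kappa\|h\|_p$. Note that $h$ is linear in $X$. For every linear $\ell$,
\[
\|r_q\ell\|_p\le\|r_p\ell\|_p+(\E_ph^4\cdot\E_p\ell^4)^{1/4}\le L\|\ell\|_p .
\]
For the maximizing $\ell$, the hypothesis now gives $s\|\ell\|_q\le L\|\ell\|_p$. So $s^2\le\frac76L^2$ by \eqref{eq:equiv}.

To bound $L$, we combine the coupling with the normal equations $\E_p[r_ph]=\E_q[r_qh]=0$, as in \citet{bp}. By \eqref{eq:two} and \eqref{eq:equiv},
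\[
\|h\|_p^2=\E_p[r_qh]-\E_q[r_qh]\le\sqrt\delta\,\big(L\|h\|_p+s\|h\|_q\big)\le\tfrac73\sqrt\delta\,L\|h\|_p ,
\]
where we used $\sqrt{(7/6)(7/5)}<4/3$. Thus $\kappa\|h\|_p\le L/3$, so $L\le\frac32\sigma$ and $s^2\le\frac{21}8\sigma^2\le3\sigma^2$.

\paragraph{(c) Centered hypercontractivity.}
Here $\kappa^2\delta\le1/199$. Put $y=v^\top(X-\mu_q)$, $m=\E_py$ and $A=\|y^2\|_p$. The hypothesis reads $\|y^2\|_q\le A$. For each fixed $v$, \eqref{eq:two} gives $m^2\le2\delta(\E_py^2+\E_qy^2)$, so $|m^2|\le4\delta A$ by monotonicity. Since $y^2\le2(y-m)^2+2m^2$ and $y-m=v^\top(X-\mu_p)$,
\[
A\le2\kappa\,|\E_p(y-m)^2|+8\delta A\le2\kappa\,|\E_py^2|+8\delta A .
\]
Now \eqref{eq:one} yields
\[
\kappa\,|\E_qy^2|\ge\big(\tfrac12-4\delta-\kappa\sqrt\delta\big)A\ge\tfrac25\|y^2\|_q .
\]
Hence $F_3(q)\le\frac{25}4\kappa^2\le7F_3(p)$.\qed

\end{document}
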